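# Lower Bounds and Matching Speed Rules for SUSD Optimization With Bounded Speeds and a Resting Best Agent

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Speeding-Up and Slowing-Down (SUSD) optimizer moves $M\ge d$ agents in $\mathbb R^d$ along their least principal component. Its exponential mapping bounds the speeds and holds the best agent at rest. This letter bounds what any speed rule with these two properties can achieve in $T$ iterations on smooth strongly convex functions, for fixed $d\ge2$ and $M$. The rule may use memory and randomness, and it may tune its initial formation to $T$. For $M=d$, the optimal worst-case error is $\Theta(T^{-(d-1)})$. For $M>d$, it is $\exp(-\Theta(\sqrt{T\log T}))$ among rules that keep a fixed relative eigenvalue gap and never turn by more than a right angle in one iteration. In both settings linear convergence is impossible, even if the agents measure exact gradients. For $M>d$, removing the speed bound restores a linear rate.**

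***Index Terms*—Derivative-free optimization, lower bounds, swarm optimization, principal component analysis.**

## I. Introduction

Derivative-free methods minimize a function from its values alone. On smooth strongly convex functions this restriction does not prevent fast convergence, since simple direct search already converges linearly [1]. It is natural to ask whether a method designed for harder objectives can keep this rate on easy ones.

Al-Abri, Lin, Tao, and Zhang [2] designed such a method for objectives whose gradients explode or vanish. Their Speeding-Up and Slowing-Down (SUSD) algorithm moves all agents along the direction in which the swarm is thinnest. An exponential mapping converts function values to speeds. It bounds the speeds, which protects against exploding values. It also holds the best agent at rest, so that the best value never increases. They propose the search for other mappings as future work. In this letter, we ask how much any replacement with these two properties can gain.

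SUSD originates in robotic source seeking [3], [4], and stability results for distributed versions are given in [5]. The analysis in [2] shows that, in continuous time, the search direction aligns with the negative gradient up to a disturbance wherever the gradient is large enough. However, it gives no rate for the objective error, and we know of no published lower bound for SUSD. Non-convergence results exist for the Nelder–Mead method [6] and for probabilistic direct search [7], but they do not apply to these dynamics. Classical oracle bounds [8] allow arbitrary query points, so they cannot exclude a linear rate here. Closer in spirit is [9], where restricting the form of the iteration gives stronger lower bounds.

The contributions are the following, for smooth strongly convex objectives and rules with the two properties above: **i)** an error lower bound of order $T^{-(d-1)}$ for $d$ agents, and a permanent error floor if their initial separation is fixed; **ii)** a lower bound $\exp(-O(\sqrt{T\log T}))$ for any fixed number of agents, provided the covariance keeps a relative eigenvalue gap and successive directions never form an obtuse angle; **iii)** derivative-free rules that attain both rates under the same restrictions; and **iv)** examples that beat the bounds when individual restrictions are dropped.

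The obstruction is geometric. Every turn expands the swarm irreversibly, and a large swarm with bounded speeds turns slowly. The main difficulty is that a rule may start from an arbitrarily small or multiscale formation, which has much room to expand. We hide the minimizer in nested balls, following the resisting-oracle idea of [8], and treat randomization by Yao's averaging argument [10]. The new ingredients are a count of the agents that can still become best and a bound on the total turning of the swarm.

## II. Problem Formulation

Consider minimizing $z:\mathbb R^d\to\mathbb R$, where $d\ge2$. Let $x^*$ be the minimizer and $z^*=z(x^*)$. Fix $\kappa>1$, which may be arbitrarily close to $1$.

*Assumption 1:* The objective belongs to the class $\mathcal F$ of $\mathcal C^2$ functions with $I\preceq\nabla^2z\preceq\kappa I$ and $\|x^*\|\le1$.

Such functions satisfy $z(x)-z^*\ge\frac12\|x-x^*\|^2$ and

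$$\frac{1}{2\kappa}\|\nabla z(x)\|^2\le z(x)-z^*\le\frac12\|\nabla z(x)\|^2. \tag{1}$$

There are $M\ge d$ agents, with positions $x_i(t)$ at times $t=0,\dots,T$. An agent is *best* if it attains $\bar z(t)=\min_i z(x_i(t))$. The *error* of a run is $\bar z(T)-z^*$.

## III. The SUSD Algorithm With a General Speed Rule

Let $x_c$ be the mean position, and let

$$C=\sum_{i=1}^M(x_i-x_c)(x_i-x_c)^{\mathsf T}$$

have eigenvalues $\lambda_1\le\dots\le\lambda_d$. The update is

$$x_i(t+1)=x_i(t)+u_i(t)\,v(t), \tag{2}$$

where the *heading* $v(t)$ is a unit eigenvector of $C(t)$ for $\lambda_1(t)$. Algorithm 1 of [2] takes

$$u_i(t)=h\,[1-\exp(\bar z(t)-z(x_i(t)))], \tag{3}$$

where $h>0$ is the gain times the discretization constant.

A *speed rule* chooses the initial positions, the steps $u_i(t)$, and the heading among the eligible eigenvectors. Its choices may depend measurably on $T$, the fixed parameters, all values observed so far, and a random seed. A rule is *admissible* if it shares the following two properties of (3).

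- **(P1)** At each time, some best agent $b(t)$, called the *anchor*, takes a zero step.
- **(P2)** All steps lie in $[0,h]$.

We let $b(T)$ be any best agent at time $T$.

Let $\theta_t\in[0,\pi]$ be the angle between $v(t-1)$ and $v(t)$, and fix $\delta\in(0,1)$. A time $t\in\{1,\dots,T-1\}$ is *regular* if

$$\lambda_1(t)\le(1-\delta)\lambda_2(t)\quad\text{and}\quad\theta_t\le\pi/2. \tag{4}$$

The analysis in [2] uses a simple eigenvalue and a continuously varying heading. Condition (4) is a quantitative discrete version of this requirement. A rule is regular if all these times are regular in every run.

Let $E_T$ be the infimum, over regular admissible rules, of the worst expected error over $\mathcal F$. Theorems 1–4 show that, as $T\to\infty$,

$$E_T=\begin{cases}\Theta\big(T^{-(d-1)}\big),&M=d,\\[2pt] \exp\big(-\Theta(\sqrt{T\log T})\big),&M>d.\end{cases} \tag{5}$$

The first line also holds without regularity. Unless stated otherwise, implied constants depend only on $d,M,\kappa,h,\delta$.

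## IV. The Swarm Dynamics

This section gives three consequences of (2) that hold for every objective. The first says that agents in a thin swarm can hardly approach one another.

*Lemma 1:* Let $y=x_i-x_j$ and $\Delta=u_i-u_j$. Then

$$\|y(t+1)\|^2\ge\|y(t)\|^2+\tfrac12\Delta(t)^2-4\lambda_1(t). \tag{6}$$

If $M=d$, then $\lambda_1\equiv0$, and no distance between agents ever decreases.

*Proof:* We have $\|y+\Delta v\|^2\ge\|y\|^2+\frac12\Delta^2-2\langle y,v\rangle^2$. Moreover,

$$\langle y,v\rangle^2\le2\langle x_i-x_c,v\rangle^2+2\langle x_j-x_c,v\rangle^2\le2\lambda_1$$

for $i\ne j$. Finally, $d$ points always lie in a hyperplane. ∎

Define $V=\lambda_2\lambda_3\cdots\lambda_d$.

*Lemma 2:* Each of $\lambda_2,\dots,\lambda_d$ is nondecreasing in time. If $t$ is regular and $V(t-1)>0$, then

$$V(t-1)\le(1-\delta\sin^2\theta_t)\,V(t). \tag{7}$$

*Proof:* Put $v=v(t-1)$. A step along $v$ leaves the projections of the agents onto $v^\perp$ unchanged. Hence the compression of $C(t)$ to $v^\perp$ has eigenvalues $\lambda_2(t-1),\dots,\lambda_d(t-1)$. Cauchy interlacing [11] gives $\lambda_k(t-1)\le\lambda_k(t)$ for $k\ge2$.

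The determinant of this compression is $V(t-1)=v^{\mathsf T}\operatorname{adj}(C(t))\,v$. The adjugate has eigenvalue $V(t)$ on $v(t)$. Its other eigenvalues are $V(t)\lambda_1(t)/\lambda_k(t)\le(1-\delta)V(t)$ for $k\ge2$. Expanding $v$ in the eigenbasis gives (7). ∎

*Lemma 3:* Suppose that (P2) holds, that $\lambda_2(s)\ge\nu>0$, and that at most $N$ times are irregular. Then

$$\sum_{s<t<T}\theta_t\le\pi N+\frac\pi2\sqrt{\frac{2dT}{\delta}\log\Big(1+hT\sqrt{M/\nu}\Big)}. \tag{8}$$

*Proof:* The numbers $\sqrt{\lambda_k}$ are the singular values of the matrix of centered positions. One iteration changes this matrix by at most $h\sqrt M$ in operator norm. Therefore

$$V(T)/V(s)\le\big(1+hT\sqrt{M/\nu}\big)^{2d}.$$

By Lemma 2, the sum of $\delta\sin^2\theta_t$ over regular times $t>s$ is at most $\log(V(T)/V(s))$. At regular times use $\theta_t\le\frac\pi2\sin\theta_t$ and the Cauchy–Schwarz inequality. At the other times use $\theta_t\le\pi$. ∎

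## V. The Lower Bound Analysis

We now construct a random objective. Take constants $0<\beta\le\sigma\le1/4$, to be fixed below, and positive radii $r_0,\dots,r_J$ with $r_0\le1$ and $r_{k+1}\le\beta r_k$. Put $c_0=0$. Given $c_0,\dots,c_k$, draw $c_{k+1}$ uniformly from the ball of radius $\sigma r_k$ about $c_k$. Let $B_k$ be the closed ball of radius $r_k$ about $c_k$. Then $B_{k+1}$ lies within distance $r_k/2$ of $c_k$.

Fix a smooth function $\chi$ with $\chi(y)=1$ for $\|y\|\le1/2$ and $\chi(y)=0$ for $\|y\|\ge3/4$. With $\bar\kappa=(1+\kappa)/2$, define

$$z(x)=\frac{\bar\kappa}{2}\|x\|^2-\bar\kappa\sum_{k=0}^{J-1}\langle c_{k+1}-c_k,\,x-c_k\rangle\,\chi\Big(\frac{x-c_k}{r_k}\Big). \tag{9}$$

*Lemma 4:* For sufficiently small $\sigma=\sigma(d,\kappa)$, the function (9) lies in $\mathcal F$ and has minimizer $c_J$. Each $B_k$ is a sublevel set of $z$, and outside $B_k$ the function depends only on $c_0,\dots,c_k$.

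*Proof:* The Hessian of the $k$th summand has norm $O(\sigma)$, uniformly in the radii. It vanishes outside the annulus $r_k/2<\|x-c_k\|<r_k$. These annuli are disjoint, so the Hessian bounds hold for small $\sigma$.

The summands of index at least $k$ are supported in the interior of $B_k$. On $B_k$, the remaining terms add up to $\frac{\bar\kappa}2\|x-c_k\|^2$ plus a constant. Thus $z$ is constant on $\partial B_k$, and strict convexity makes $B_k$ a sublevel set. Taking $k=J$ identifies the minimizer, which lies in $B_0$. ∎

Let $t_k$ be the first time at which an agent lies in $B_k$, with $t_k=\infty$ if this does not happen by time $T$. Under (P1), the anchor lies in $B_k$ at all times $t\ge t_k$. If $t_J=\infty$, the error is at least $r_J^2/2$.

Let $v(-1)$ be a fixed unit vector. Call level $k<J$ *lucky* if $t_k<\infty$ and $c_{k+1}$ is within $3\beta r_k$ of one of the $M$ lines

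$$x_i(t_k)+\mathbb R\,v(t_k-1).$$

*Lemma 5:* For sufficiently small $\beta=\beta(d,M,\kappa)$, each level is lucky with probability at most $1/(16M)$.

*Proof:* Condition on the seed and on $c_0,\dots,c_k$. All observations before $t_k$ are made outside $B_k$, so Lemma 4 shows that $t_k$ and the lines are determined. The point $c_{k+1}$ is still uniform in a ball of radius $\sigma r_k$. A tube of radius $3\beta r_k$ covers a fraction $O((\beta/\sigma)^{d-1})$ of this ball. Take a union bound over the lines. ∎

Except in the proof of Theorem 1(b), we use $J\ge M$ and

$$r_0=1,\qquad \frac{r_{k+1}}{r_k}=\begin{cases}\dfrac{\beta}{2M\sqrt T},&k\le M-2,\\[6pt] \beta,&k\ge M-1,\end{cases}\qquad \nu=\frac{r_M^2}{T}. \tag{10}$$

The next lemma shows that a thin swarm loses a potential anchor at each of the first levels.

*Lemma 6:* Assume (P1). If $t_M<\infty$ and none of the levels $0,\dots,M-1$ is lucky, then $\lambda_1(s)>\nu$ for some $s<t_M$.

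*Proof:* Suppose that $\lambda_1(s)\le\nu$ for all $s<t_M$. Define the nested sets of future anchors

$$S_k=\{b(t):t_k\le t\le t_M\},\qquad 0\le k\le M-1.$$

If $S_{M-1}$ had one element, that agent would not move between $t_{M-1}$ and $t_M$. It would lie in $B_M$ at time $t_{M-1}$, making level $M-1$ lucky. Hence $|S_{M-1}|\ge2$. It suffices to show that $S_k\ne S_{k+1}$ for every $k\le M-2$, since this gives the contradiction $|S_0|\ge M+1$.

Suppose that $S_k=S_{k+1}=S$, and put $r=r_{k+1}$. Join $b(t-1)$ to $b(t)$ whenever they differ and $t_{k+1}<t\le t_M$. This defines a connected graph on $S$.

For an edge $\{i,j\}$ created at time $t$, both agents lie in $B_{k+1}$ at time $t$, because $b(t-1)$ did not move. Summing (6) from time $0$ gives

$$\frac12\sum_{s<t}(u_i(s)-u_j(s))^2\le4r^2+4T\nu\le8r^2.$$

Consequently, every edge satisfies

$$\sum_{s<t_{k+1}}|u_i(s)-u_j(s)|\le4r\sqrt T. \tag{11}$$

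Fix a spanning tree of the graph. At each time in $[t_k,t_{k+1})$, the anchor belongs to $S$ and takes a zero step. The absolute step of any member of $S$ is therefore at most the sum of $|u_i-u_j|$ over the tree edges.

By (11), agent $b(t_{k+1})$ travels at most $4(M-1)r\sqrt T$ during this interval. It ends in $B_{k+1}$, so at time $t_k$ it was within $4Mr\sqrt T=2\beta r_k$ of $c_{k+1}$. Thus level $k$ is lucky, a contradiction. ∎

*Lemma 7:* Assume (P2). If $t_k\ge1$, $t_{k+M}<\infty$, and none of the levels $k,\dots,k+M-1$ is lucky, then

$$\sum_{t_k\le t<t_{k+M}}\theta_t\ge\beta.$$

*Proof:* Two of the $M+1$ agents $b(t_k),\dots,b(t_{k+M})$ coincide, say $i=b(t_l)=b(t_m)$ with $l<m$. Suppose that the sum is less than $\beta$. Then all headings used in $[t_l,t_m)$ lie in the convex cone of half-angle $\beta$ about $v(t_l-1)$. Since steps are nonnegative, so does $x_i(t_m)-x_i(t_l)$.

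This displacement has length at most $2r_l$. Hence $x_i(t_m)$ is within $2\beta r_l$ of the line $x_i(t_l)+\mathbb R\,v(t_l-1)$. It also lies in $B_{l+1}$, within $\beta r_l$ of $c_{l+1}$. Thus level $l$ is lucky, a contradiction. ∎

**Theorem 1:** Let $M=d$, and consider any rule satisfying (P1). The following statements hold with a constant $c=c(d,\kappa)>0$.

(a) For every $T\ge1$, there is a $z\in\mathcal F$ on which the error is at least $cT^{-(d-1)}$ with probability at least $15/16$.

(b) Suppose that the initial distances between agents are at least $D\in(0,1]$ and that the rule runs forever. There is a $z\in\mathcal F$ on which $\inf_t\bar z(t)-z^*\ge cD^2$ with probability at least $15/16$.

*Proof:* For (a), take $J=M$. By Lemma 5, no level is lucky with probability at least $15/16$. Since $\lambda_1\equiv0$, Lemma 6 then gives $t_M=\infty$. The error is at least

$$\frac{r_M^2}{2}=\frac{\beta^2}{2}\Big(\frac{\beta^2}{4d^2T}\Big)^{d-1}.$$

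This probability is over both the objective and the seed. By averaging, the same bound holds over the seed for some fixed objective.

For (b), take $J=1$, $r_0=D/3$, and $r_1=\beta r_0$. Lemma 5 also applies to an infinite run. By Lemma 1, the ball $B_0$ never contains two agents. An agent that enters it is therefore the unique best agent and stays at rest forever. Unless level $0$ is lucky, no agent ever enters $B_1$. Average as before. ∎

**Theorem 2:** Let $M\ge d$, $T\ge2$, and $N\ge0$. For every admissible rule there is a $z\in\mathcal F$ such that, with probability at least $3/4$, either more than $N$ times are irregular or

$$\bar z(T)-z^*\ge\exp\Big(-c'\big(N+\sqrt{T\log T/\delta}\,\big)\Big). \tag{12}$$

Here $c'$ depends only on $d,M,\kappa,h$.

*Proof:* Let $Q$ be the least integer for which $\beta Q/2$ exceeds the right side of (8), with $\nu$ as in (10). Since $1/\nu$ is polynomial in $T$, we have $Q=O(N+\sqrt{T\log T/\delta})$, with a constant independent of $\delta$.

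Take $J=(Q+1)M$, and divide the levels into consecutive blocks of length $M$, numbered $0,\dots,Q$. Call a block *clean* if it has no lucky level. Each block fails to be clean with probability at most $1/16$. By Markov's inequality, with probability at least $1-\frac1{16}-\frac18>\frac34$, block $0$ and at least $Q/2$ other blocks are clean.

On this event, suppose that $t_J<\infty$. Lemma 6 gives a time $s<t_M$ with $\lambda_2(s)\ge\lambda_1(s)>\nu$. Applying Lemma 7 to the other clean blocks gives $\sum_{s<t<T}\theta_t\ge\beta Q/2$. By Lemma 3, more than $N$ times are irregular.

If instead $t_J=\infty$, the error is at least $r_J^2/2$. Since $\log(1/r_J)=O(\log T+Q)$, this is (12). Averaging again fixes the objective. ∎

*Remark 1:* Both theorems apply to (3) with any gain and any sign convention for the heading. They remain true if the agents also observe derivatives of $z$ at their positions, because Lemma 5 is unaffected. They do not conflict with the alignment theorem of [2], which concerns the search direction.

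*Remark 2:* With $N=0$, Theorem 2 gives the lower bound in the second line of (5). Allowing $O(\sqrt{T\log T})$ irregular times does not change that bound. A linear rate requires $\Omega(T)$ irregular times in the worst case.

## VI. Matching Speed Rules

Both constructions use a *frame formation*. It consists of a *base* $p$, an orthonormal frame $(e_1,\dots,e_{d-1},v)$, and *legs* at the points $p+\ell_je_j$, where $\ell_j>0$. Every agent is at the base or at a leg, and all $d$ sites are occupied. Then $0=\lambda_1<\lambda_2$, and $v$ is an eligible heading.

For an angle $\phi\in(0,\pi/2)$, we define two moves, each taking one iteration. In move $L_j$, only leg $j$ steps, by $\ell_j\tan\phi$. The result is a frame formation with

$$\ell_j\mapsto\ell_j\sec\phi,\qquad e_j\mapsto e_j\cos\phi+v\sin\phi,\qquad v\mapsto v\cos\phi-e_j\sin\phi. \tag{13}$$

In move $R_j$, leg $j$ rests and all other agents step by $\ell_j\tan\phi$. This advances the base and gives (13) with $-\phi$ in place of $\phi$. Both moves satisfy (4).

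Unless stated otherwise, $\phi=\alpha=\pi/(2n)$ for an integer $n\ge2$, so that $\sec\alpha\le e^{\alpha^2}$. Then $4n$ moves $L_j$ make a *full turn*, which restores the frame. We write $h_0=\min(h,1)$. A rule that finishes early takes zero steps afterwards.

### A. Exactly $d$ Agents

The first rule uses legs of very different lengths. It walks on the longest leg until that leg is too coarse, discards it, and continues on the next.

**Theorem 3:** For $M=d$ and all large $T$, there is a deterministic regular admissible rule with error $O(T^{-(d-1)})$ on every $z\in\mathcal F$.

*Proof:* Implied constants in this proof depend only on $d$ and $\kappa$, and on $\epsilon$ where indicated. We fix $\epsilon$ small, then $K$ large, then $A$ large, and finally take $T$ large. Set

$$n=\lceil2\sqrt T\rceil,\qquad\rho=A\alpha,\qquad w_0=\frac1{2\kappa+1}.$$

Start with $\ell_j=\rho^j$ and $p=-v/w_0$. Since $e^{T\alpha^2}<2$, moves of angle at most $\alpha$ cannot double a length within $T$ iterations.

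The rule has stages $k=1,\dots,d-1$. In stage $k$, the legs $j\ge k$ are *active* and have $\rho^j\le\ell_j\le2\rho^j$. The legs $j<k$ are *retired* and have $h_0\le\ell_j\le3$. We check below that a retired leg is never best.

A stage consists of cycles. Let $g=\nabla z(p)$ and $G=\|g\|$ at the start of a cycle. We maintain

$$G\ge K\rho^k,\qquad-\langle g,v\rangle\ge w_0G. \tag{14}$$

Initially $\|p-x^*\|\ge2\kappa$. Hence $G\ge2$ and $\langle g,p-x^*\rangle\ge\|p-x^*\|^2\ge2G$. It follows that $\langle g,p\rangle\ge G$, which gives (14).

*The cycle.*

1. **Measure.** Record the difference quotient along each active leg. A *probe* is the move $R_k$ if leg $k$ is best, and $L_k$ otherwise. The change of value at the base or at leg $k$, whichever moves, gives a difference quotient along the heading. Probe once. Then give each retired leg a full turn, inserting a probe after its first quarter. The $d$ quotients estimate the coordinates of $g$ in the starting frame. Call this estimate $\hat g$.
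2. **Aim.** For each retired leg $j$ in turn, apply $L_j$ between $0$ and $4n-1$ times so as to minimize $\langle\hat g,v\rangle$.
3. **Walk.** To *settle*, repeatedly apply $R_j$ for a currently best leg $j$ until the base is best. Settle once, and then perform rounds. In a *round*, for each active $j$, apply $L_j$ and settle. Stop after the first round at whose end the base has walked a path of length at least $\epsilon\|\hat g\|/(4\kappa)$.
4. **Retire.** If $\|\hat g\|>2K\rho^k$, start another cycle. Otherwise end the stage, and stop if $k=d-1$. If $k<d-1$, first apply $L_k$ with step $h_0$, then complete a total angle $2\pi$ by moves $L_k$ of angle at most $\alpha$. This restores the frame and retires leg $k$.

Every move respects (P1), provided that retired legs are never best. Every step is either $h_0$ or at most $3\tan\alpha$, so (P2) holds.

*Measuring and aiming.* Without probes, the full turns would restore the frame exactly. Each probe changes the frame by at most $\alpha$. The quotients are therefore taken in directions within $O(\alpha)$ of the signed starting frame vectors, at points within $O(\rho^k)$ of $p$. Thus

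$$\|\hat g-g\|=O(\rho^k+\alpha G)\le\epsilon G.$$

For the current frame, write $a_j=\langle g,e_j\rangle/G$ and $w=-\langle g,v\rangle/G$, so that $w^2+\sum_ja_j^2=1$. Aiming does not increase $\langle\hat g,v\rangle$, and it leaves $|\langle\hat g,e_j\rangle|\le\alpha\|\hat g\|$ for each retired leg. The walk therefore starts with $w\ge w_0-3\epsilon$ and with $|a_j|\le2\epsilon$ for retired $j$.

*Walking.* Let $U$ be the ball of radius $\epsilon G/\kappa$ about the starting base. On $U$ we have $\|\nabla z-g\|\le\epsilon G$. Consider the walk up to the first move that takes the base or an active leg out of $U$.

Comparing values at the base and at leg $j$ shows that $L_j$ is used only when $a_j\ge-\epsilon$, and $R_j$ only when $a_j<\epsilon$. These moves replace $a_j$ by $a_j\cos\alpha\mp w\sin\alpha$, respectively, and leave the other $a_i$ unchanged. While $w>0$, the new value satisfies

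$$|a_j^{\rm new}|\le\max(|a_j|,2\epsilon). \tag{15}$$

Hence $w^2\ge(w_0-3\epsilon)^2-4d\epsilon^2\ge w_0^2/4$. One move changes $w$ by at most $\alpha$, so $w\ge w_0/2$ throughout.

It follows that $L_j$ lowers $a_j$, and $R_j$ raises it, by an amount between $w_0\alpha/4$ and $\alpha$. Since $|a_j|\le1$, the move counts on any stretch of the walk satisfy

$$\#R_j=O(\#L_j+1/\alpha),\qquad\#L_j=O(\#R_j+1/\alpha). \tag{16}$$

Thus the first settling, or any single round, moves the base by $O(\rho^k)$. The whole path has length at most $\epsilon G/(2\kappa)+O(\rho^k)$. For large $K$, neither the base nor an active leg can leave $U$.

Each $R_k$ adds at least $\rho^k\alpha$ to the path, so $\#R_k=O(G/(\rho^k\alpha))$. Each round contains one $L_j$ for every active $j$. By (16), the walk terminates. The other parts of the cycle take $O(1/\alpha)$ iterations, so the cycle takes

$$O\big(G/(\rho^k\alpha)\big) \tag{17}$$

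iterations in total.

*Restoring (14).* By (16), a walk of $m$ rounds has length $O(\rho^k(m\alpha+1))$. For large $K$, the stopping condition therefore forces $m\ge4/(w_0\alpha)$.

After the first settling, every active $a_j$ is at least $-\epsilon$. While $a_j\ge\epsilon$, each round lowers it by at least $w_0\alpha/4$. Together with (15), this shows that all $|a_j|\le2\epsilon$ at the end of the walk. Hence $w\ge\sqrt{1-4d\epsilon^2}$. The new gradient $g'$ satisfies $\|g'-g\|\le\epsilon G$, which restores the second inequality in (14).

If $\|\hat g\|>2K\rho^k$, then $\|g'\|\ge K\rho^k$. Otherwise,

$$K\rho^{k+1}\le\tfrac12K\rho^k\le\|g'\|\le3K\rho^k. \tag{18}$$

In either case the first inequality holds for the next cycle.

*Progress and cost.* Along the walk, the directional derivative at the base is at most $-(w_0/2-\epsilon)G$. The probes raise $z(p)$ by at most $O(\alpha\rho^kG)$. Each cycle thus lowers $z(p)$ by $\Omega(\epsilon G^2)$. By (1), it contracts $z(p)-z^*$ by a fixed factor.

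In particular, (1) and (18) give $\|\nabla z(p)\|=O(K\rho)<h_0/2$ from the end of stage 1 onward. By strong convexity, every point at distance at least $h_0$ from the base is then worse than the base. So a leg is never best once it has taken its step of length $h_0$.

Stage $k$ starts with $G\le3K\rho^{k-1}$. This follows from (18) for $k>1$, and from the choice of $K$ for $k=1$. By the contraction, the values of $G$ over the cycles of this stage sum to $O_\epsilon(K\rho^{k-1})$. By (17), the stage takes

$$O_\epsilon\big(K/(\rho\alpha)\big)=O_\epsilon(KT/A)$$

iterations, which is at most $T/d$ for large $A$. These counts also bound any unfinished part of the run, so the rule finishes before time $T$. By (1) and (18), its error is at most $\frac92K^2\rho^{2(d-1)}=O(T^{-(d-1)})$. ∎

### B. More Than $d$ Agents

With two agents at the base, the base can advance without permanently expanding the swarm. Only turning remains costly.

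**Theorem 4:** For $M>d$ and all large $T$, there is a deterministic regular admissible rule with error $\exp(-\Omega(\sqrt{T\log T}))$ on every $z\in\mathcal F$.

*Proof:* Place two agents at $p=0$, and distribute the others over the legs. All legs start with a constant length $\ell$ satisfying $\ell\ge3\sqrt\kappa+1$ and $d/\ell^2<1-\delta$.

While $z(p)\le z(0)$, we have $z(p)-z^*\le\kappa/2$, $\|p-x^*\|\le\sqrt\kappa$, and $\|\nabla z(p)\|\le\kappa$. Every leg then has value above $z^*+2\kappa$, so no leg is best. For a unit vector $e\perp v$, we have $e^{\mathsf T}Ce\ge\frac12\max_j\ell_j^2\langle e,e_j\rangle^2$. Hence $\lambda_2\ge\ell^2/(2d)$.

A *stride* of length $\tau\le h_0$ takes two iterations. First, a base agent with the larger value steps by $\tau$, and all legs step by $\tau/2$. Then the other base agent steps by $\tau$, and all legs again step by $\tau/2$. The intermediate covariance is $C+\frac12\tau^2vv^{\mathsf T}$. Thus $v$ remains the heading, and the gap condition in (4) holds strictly. The net effect is a translation by $\tau v$.

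A *sweep* gives each leg a full turn and pauses after every quarter turn. The headings at the pauses include all $2d$ signed frame vectors. At each pause, a base agent with the larger value takes a small probing step $\xi$ and records the difference quotient $\hat s$. If $\hat s<-\xi^{1/3}$, the swarm makes a stride of length $\tau=\gamma|\hat s|$, where $\gamma=h_0/(2\kappa)$.

The rule performs $W=\lfloor n\log n/20\rfloor$ sweeps, which take at most $4(d-1)(n+3)W$ iterations. Choose the largest $n$ for which this is at most $T$. Then $n=\Theta(\sqrt{T/\log T})$ and $W=\Theta(\sqrt{T\log T})$. The leg lengths stay below

$$\ell\exp(4nW\alpha^2)=\ell\exp(\pi^2W/n)\le\ell\sqrt n.$$

Turning steps are therefore at most $\ell\sqrt n\tan\alpha$, which is at most $h$ for large $T$.

*Effect of the probes.* Probes disturb the frame formation slightly. The actual rule uses the nominal step lengths above along the true eigenvector, signed to make an acute angle with the previous heading. Compare it with the reference run that uses the same step lengths but omits the probes. From now on, $p$ and $v$ refer to the reference run.

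As long as $\tau\le h_0$, the reference formations lie in a compact set, independent of $z$ and $\xi$, on which $\lambda_1<(1-\delta)\lambda_2$. Near this set, the signed eigenvector is locally Lipschitz in the positions, with a uniform constant. Successive reference headings have inner product at least $\cos\alpha>0$. By induction over the iterations, the two runs differ by $O_T(\xi)$ in positions and headings. The actual run is thus regular for small $\xi$, and

$$\hat s=\langle\nabla z(p),v\rangle+O_T(\xi).$$

When a stride is made, this gives $\langle\nabla z(p),v\rangle\le-\frac34|\hat s|$ and $\tau\le h_0$. Therefore

$$z(p)-z(p+\tau v)\ge\tfrac34\tau|\hat s|-\tfrac\kappa2\tau^2\ge\tfrac12\gamma\hat s^2\ge\tfrac12\gamma\xi^{2/3}. \tag{19}$$

So $z(p)\le z(0)$ is maintained, which closes the induction. The decrease also dominates the $O_T(\xi)$ discrepancy between the runs. Hence the first mover of a stride becomes best, and (P1) holds in the second iteration of the stride.

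*Convergence.* Suppose that a sweep starts at $p_0$ and lowers $z(p)$ by $\Gamma$. By (19), the base moves $O(\sqrt\Gamma)$ during the sweep, and the directional derivative at every pause is at least $-O(\sqrt\Gamma+\xi^{1/3})$. All signed frame vectors occur and the gradient is Lipschitz, so

$$\|\nabla z(p_0)\|^2=O(\Gamma+\xi^{2/3}).$$

By (1), each sweep contracts $z(p)-z^*$ by a fixed factor, up to an additive $O(\xi^{2/3})$. The final error is at most $e^{-\Omega(W)}+O(\xi^{2/3})+O_T(\xi)$. Choose $\xi$ small enough in terms of $T$. ∎

*Remark 3:* Each of the two properties of the exponential mapping has a cost. If $M>d$ and the upper bound in (P2) is dropped, the same rule with $n=2$ and $W=\Theta(T)$ has error $e^{-\Omega(T)}$. If $M=d$ and (P1) is dropped, use one base agent and perform probes and strides as common translations. The same estimates then give error $\exp(-\Omega(\sqrt{T\log T}))$.

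*Remark 4:* For $M\ge d+2$, the second line of (5) fails without regularity. Take an affinely spanning formation with exactly two agents at $p=0$. Rescale it linearly so that $C=\lambda I$ with $\lambda$ large. Every heading is then eligible, and the other agents are too far away to be best.

To try a step $\tau\le h_0$ along $v$, define $\mu\in(0,1)$ by $(1-\mu)^2=1-\tau^2/(2\lambda)$. One base agent steps by $\tau$, the other rests, and each remaining agent steps by $\tau/2-\mu y_i$, where $y_i=\langle x_i-p,v\rangle$. The covariance is again $\lambda I$.

If the value has not improved, repeat these steps with heading $-v$, which undoes the trial. Otherwise the first base agent rests, the second steps by $\tau$, and the remaining agents step by $\tau/2+\mu y_i$. This completes a translation. Since $\mu|y_i|\le\tau^2/\sqrt{2\lambda}\le\tau/2$, all steps are admissible. Such trials implement probes and strides with no turning moves. A sweep then takes $O(1)$ iterations, and the error is $e^{-\Omega(T)}$.

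## VII. Conclusion

We have bounded the improvement available from changing the SUSD mapping while keeping bounded speeds and a resting best agent. On smooth strongly convex objectives, the optimal worst-case error with $d$ agents is $\Theta(T^{-(d-1)})$. For regular rules, one more agent improves this to $\exp(-\Theta(\sqrt{T\log T}))$, and any fixed number of further agents can change only the constant in the exponent.

These results are asymptotic in $T$, and the dependence on the dimension has not been optimized. The matching rules use memory and know the horizon. It remains open whether a fixed memoryless mapping can attain these rates, and whether irregular admissible rules can converge linearly with exactly $d+1$ agents.
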